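\documentclass[reqno,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,esint,enumerate,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\cM}{\mathcal{M}_\beta}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sF}{\mathscr{F}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\allowdisplaybreaks

\title[Mean-field CBO with measurable objectives]{Well-posedness of mean-field consensus-based optimization with measurable objective functions}
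\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Consensus-Based Optimization, McKean--Vlasov equations, regularization by noise, degenerate diffusion, pathwise uniqueness.}
\subjclass[2020]{60H10, 60H07, 60K35, 90C56.}

\begin{document}

\begin{abstract}
The McKean--Vlasov equation of Consensus-Based Optimization (CBO) is known to be well posed for locally Lipschitz objective functions, under growth and moment conditions. We show that the original, isotropic model needs no such regularity, although its noise degenerates at the consensus point. A strong solution exists for every initial law and every locally bounded Borel objective that grows faster than $\log|x|$. It is pathwise unique among all strong solutions if the initial law is carried by the Lebesgue points of the objective. This covers continuous objectives with arbitrary initial laws, and Borel objectives with absolutely continuous initial laws. The same holds for bounded objectives when the initial law has a first moment. Two examples show that uniqueness can fail without the condition on Lebesgue points, and for anisotropic noise.
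\end{abstract}

\maketitle

\section{Introduction}
Consensus-Based Optimization (CBO), proposed in \cite{PTTM}, searches for a global minimizer of an objective function $f\colon\R^d\to\R$ using only the values of $f$. It moves $N$ particles according to
\[
\de X^i_t=-\lambda\bigl(X^i_t-\cM(\rho^N_t)\bigr)\,\de t+S\bigl(X^i_t-\cM(\rho^N_t)\bigr)\,\de B^i_t,\qquad \rho^N_t=\frac1N\sum_{j=1}^N\delta_{X^j_t}.
\]
Here $\lambda,\beta>0$, the $B^i$ are independent Brownian motions, and the \emph{consensus point} of a probability measure $\mu$ is
\[
\cM(\mu)\coloneqq\frac{\int x\,w(x)\,\de\mu(x)}{\int w(x)\,\de\mu(x)},\qquad w\coloneqq e^{-\beta f}.
\]
Throughout, $S\colon\R^d\to\R^{d\times d}$ is Lipschitz with constant $L_S$, and $S(0)=0$. The standard choices, with $\sigma>0$, are the \emph{isotropic} noise $S(u)=\sigma|u|I_d$ of \cite{PTTM} and the \emph{anisotropic} noise $S(u)=\sigma\diag(u)$ of \cite{CJLZ}.

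Convergence proofs for the method, such as those in \cite{CCTT,FKR}, work with the mean-field equation
\begin{equation}\label{eq:CBO}
\de X_t=-\lambda\bigl(X_t-\cM(\rho_t)\bigr)\,\de t+S\bigl(X_t-\cM(\rho_t)\bigr)\,\de B_t,\qquad \rho_t=\Law(X_t),\quad t\in[0,T].
\end{equation}
Its well-posedness was first proved by Carrillo, Choi, Totzeck and Tse \cite{CCTT}. Gerber, Hoffmann and Vaes \cite[Theorem 2.3]{GHV} extended it to the class $\cO(s,\ell)$ of objectives that grow like $|x|^\ell$ and have local Lipschitz constants of order at most $|x|^s$ (Definition~\ref{def:O}). They assume $X_0\in L^2$ if $\ell>0$ and $X_0\in L^{s+2}$ if $\ell=0$, and obtain uniqueness among solutions with continuous consensus point. Under the same hypotheses, Baldi \cite[Theorem 1.1]{Baldi} gave a proof by truncation, with uniqueness among solutions with bounded consensus point. More recently, Hong, Liu and Stannat \cite[Section 4.3]{HLS} treated bounded Lipschitz objectives within a general theory. Sun \cite[Theorem 1.2]{Sun} proved well-posedness of the isotropic Fokker--Planck equation with no upper bound on the growth of $f$. There $\rho_0$ has a fourth moment, $f\in C^2$, and $w$ decays faster than any power together with its first two derivatives.

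All these results require $f$ to be at least locally Lipschitz, whereas the method is designed for objectives with no useful derivatives. In this paper we remove that requirement for the isotropic model. We fix a filtered probability space $(\Omega,\sF,(\sF_t),\PP)$ satisfying the usual conditions, a $d$-dimensional $(\sF_t)$-Brownian motion $B$, and an $\sF_0$-measurable initial state $X_0$ with law $\rho_0$. The main result is the following.

\begin{thm}\label{thm:main}
Let $S$ be the isotropic noise or, more generally, an elliptic quadratic noise (Definition~\ref{def:S}). Let $f$ be Borel and locally bounded, and assume one of the following:
\begin{enumerate}
\item[\rm(H1)] $f(x)/\log|x|\to+\infty$ as $|x|\to\infty$, and $\rho_0$ is arbitrary;
\item[\rm(H2)] $f$ is bounded, and $\E|X_0|<\infty$.
\end{enumerate}
Then, for every $T>0$:
\begin{enumerate}[\rm(i)]
\item equation \eqref{eq:CBO} has a strong solution with initial state $X_0$;
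\item if $\rho_0$-almost every point is a Lebesgue point of $f$, this solution is pathwise unique among all strong solutions;
\item for every strong solution, $t\mapsto\cM(\rho_t)$ is bounded, and $\E\sup_{t\le T}|X_t|^p<\infty$ whenever $p>0$ and $X_0\in L^p$.
\end{enumerate}
\end{thm}

The condition in (ii) holds for every $\rho_0$ if $f$ is continuous, and for every $f$ if $\rho_0$ is absolutely continuous. The moment in (H2) is needed for $\cM(\rho_0)$ to be defined.

For general $S$, the elementary part of the proof gives the next statement. It contains \cite[Theorem 1.1]{Baldi}, with weaker moment assumptions and no restriction on the class of solutions.

\begin{thm}\label{thm:lip}
Let $S$ be any Lipschitz map with $S(0)=0$, and let $f\in\cO(s,\ell)$. If $\ell>0$, let $X_0$ be arbitrary; if $\ell=0$, let $X_0\in L^{s+1}$. Then \eqref{eq:CBO} has exactly one strong solution with initial state $X_0$, and conclusion {\rm(iii)} above holds.
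\end{thm}

In Theorem~\ref{thm:main}(ii), neither the condition on Lebesgue points nor the ellipticity can be dropped.

\begin{thm}\label{thm:sharp}
Let $d\ge2$ and $\lambda,\beta,\sigma>0$, and let $\rho_0$ be uniform on $\{\pm e_1,\pm e_2\}$. In each of the following cases, \eqref{eq:CBO} has two strong solutions with different laws for all sufficiently small $T$:
\begin{enumerate}[\rm(a)]
\item the noise is isotropic, and $f$ is a suitable bounded function that is smooth outside these four points;
\item the noise is anisotropic, $\alpha\in(0,1)$ is given, and $f$ is a suitable bounded $\alpha$-H\"older function.
\end{enumerate}
\end{thm}

We do not know whether the condition on Lebesgue points is needed when $d=1$.

\subsection{Plan of the paper}
Section~\ref{sec:strategy} reviews the available methods and outlines ours. Section~\ref{sec:assumptions} states the assumptions and the estimates for the equation with a prescribed consensus curve. Existence is proved in Section~\ref{sec:existence}, uniqueness in Section~\ref{sec:uniqueness}, and Theorem~\ref{thm:sharp} in Section~\ref{sec:examples}. Appendix~\ref{app} contains the one step that uses Malliavin calculus.

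\subsection{Notation and preliminaries}
We write $|\cdot|$ for the Euclidean and Frobenius norms, $B(x,r)$ for balls, and $\fint$ for averages. A point $x$ is a \emph{Lebesgue point} of $f$ if $\fint_{B(x,r)}|f-f(x)|\to0$ as $r\to0$. A \emph{curve} is a bounded Borel function $u$ on $[0,T]$, and we set
\[
[u]_t\coloneqq\Bigl(\int_0^t|u_s|^2\,\de s\Bigr)^{1/2}.
\]
Points of $\R^d$ are identified with constant curves. For $M>0$, $\cK_M$ is the set of $\R^d$-valued curves bounded by $M$. Constants $c,C>0$ may change from line to line and depend on the data, and on $M$ when curves are taken in $\cK_M$. They do not depend on times, starting points, individual curves or the mollification index $n$.

A \emph{strong solution} of \eqref{eq:CBO} is a continuous adapted process $X$ such that $m_t\coloneqq\cM(\rho_t)$ is defined for almost every $t$,
\begin{equation}\label{eq:def}
\int_0^T\bigl(|X_t-m_t|+|S(X_t-m_t)|^2\bigr)\,\de t<\infty\quad\text{a.s.},
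\end{equation}
and \eqref{eq:CBO} holds in integral form. We thus require only that the equation makes sense.

\section{Strategies for well-posedness with regular and irregular objectives}\label{sec:strategy}
For a curve $m$, let $X^m$ be the pathwise unique solution of the Lipschitz equation
\begin{equation}\label{eq:frozen}
\de X^m_t=-\lambda(X^m_t-m_t)\,\de t+S(X^m_t-m_t)\,\de B_t,\qquad X^m_0=X_0,
\end{equation}
and let $X^{x,m}$ be the solution started at $x\in\R^d$. No integrability of $X_0$ is needed here. Conditionally on $X_0=x$, the pair $(X^m,X^{m'})$ has the law of $(X^{x,m},X^{x,m'})$. Following \cite{CCTT}, put
\[
\cT(m)_t\coloneqq\cM\bigl(\Law(X^m_t)\bigr).
\]
If $m=\cT(m)$ almost everywhere, then $X^m$ is a strong solution of \eqref{eq:CBO}.

\subsection{Locally Lipschitz objectives}
In \cite{CCTT,GHV} a fixed point of $\cT$ is found by the Leray--Schauder theorem. In \cite{Baldi} the consensus point is cut off on measures with a large moment, so that Sznitman's contraction argument \cite{Sznitman} applies. In these works, and in \cite[Proposition A.8]{Sun}, uniqueness rests on a local Lipschitz estimate for $\cM$ in a Wasserstein distance. There is no such estimate for general continuous $f$, and for discontinuous $f$ the map $\cM$ is not even continuous.

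\subsection{Irregular interactions with non-degenerate noise}
A uniformly elliptic noise can compensate for an irregular dependence on the law. Chaudru de Raynal \cite{CdR} and Chaudru de Raynal and Frikha \cite{CdRF} showed this for a dependence of H\"older type. There are limits when the law enters the diffusion coefficient: Zhao \cite{Zhao} gave a uniformly elliptic example of non-uniqueness in which that coefficient is Lipschitz in total variation. Theorem~\ref{thm:sharp}(a) exhibits a phenomenon of this kind within CBO. The positive results do not apply to \eqref{eq:CBO}, whose noise is unbounded and vanishes on the unknown curve $m$.

\subsection{Outline of the present argument}
The law of $X^{x,m}_t$ is regular at the scale $[x-m]_t$, however rough $m$ is. Replacing $m$ by $m'$ changes it in total variation by at most $C[m-m']_t/[x-m]_t$. This bound is singular for $x$ near the consensus curve. However, the consensus point is characterized by
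\[
\E\bigl[(X_t-m_t)\,w(X_t)\bigr]=0,
\]
and the integrand vanishes where the noise does. The singularity therefore enters only through $|x-m_t|^2/[x-m]_t^2$, which is the time derivative of $\log[x-m]_t^2$. The condition on Lebesgue points makes the coefficient of this logarithmic term small, and an argument in the spirit of Nagumo's criterion \cite{Nagumo} gives uniqueness. The same vanishing of the integrand yields existence without any condition on Lebesgue points.

\section{Standing assumptions and the resulting estimates}\label{sec:assumptions}

\begin{defn}\label{def:S}
The noise $S$ is \emph{elliptic quadratic} if there are $\kappa>0$ and $A_1,\dots,A_J\in\R^{d\times d}$ such that
\[
S(u)S(u)^\top=\sum_{j=1}^J(A_ju)(A_ju)^\top\ge\kappa|u|^2I_d\qquad\text{for all }u\in\R^d.
\]
\end{defn}

The isotropic noise is of this type, with the $d^2$ matrices $\sigma e_ie_k^\top$. So is the diagonal noise with entries $(\sigma^2u_i^2+\varepsilon|u|^2)^{1/2}$, for any $\varepsilon>0$.

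\begin{defn}[\cite{GHV,Baldi}]\label{def:O}
For $s,\ell\ge0$, the class $\cO(s,\ell)$ consists of the functions $f$, bounded from below, for which there are positive constants with
\begin{gather*}
|f(x)-f(y)|\le L_f(1+|x|+|y|)^s|x-y|,\\
c_b|x|^\ell-C_b\le f(x)-\inf f\le c_a|x|^\ell+C_a\qquad\text{for all }x,y\in\R^d.
\end{gather*}
\end{defn}

The hypotheses of Theorem~\ref{thm:lip} imply (H1) if $\ell>0$ and (H2) if $\ell=0$. From now on $f$ is Borel and locally bounded, and (H1) or (H2) holds. Adding a constant to $f$, we assume $w\le1$. The weight $w$ is bounded away from zero on bounded sets. Under (H1), $\sup_x|x|^kw(x)<\infty$ for all $k\ge0$. Under (H2), $\inf w>0$.

Let $\chi_n$ be a standard mollifier, supported in $B(0,1/n)$, with $0\le\chi_n\le Cn^d$. The smooth weights $w_n\coloneqq w*\chi_n$ satisfy the bounds just listed uniformly in $n$. We denote by $\cT_n$ the map $\cT$ built with $w_n$.

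\begin{lemma}\label{lem:basic}
For $q\ge2$ and all curves $m,m'$,
\begin{align}
\Bigl\|\sup_{s\le t}|X^{x,m}_s-X^{x,m'}_s|\Bigr\|_{L^q}&\le C_q[m-m']_t,\label{eq:stab}\\
\Bigl\|\sup_{s\le t}|X^{x,m}_s-x|\Bigr\|_{L^q}&\le C_q[x-m]_t.\label{eq:mom}
\end{align}
For every $M$ there is $z_M>0$ such that, uniformly in $m\in\cK_M$ and $t,t'\in[0,T]$,
\begin{gather}
\|X^{x,m}_t-X^{x,m}_{t'}\|_{L^2}\le C(1+|x|)\,|t-t'|^{1/2},\label{eq:time}\\
\E\,w(X^m_t)\ge z_M,\qquad\lim_{R\to\infty}\E\bigl[(1+|X^m_t|)\,w(X^m_t)\mathbf 1_{\{|X^m_t|>R\}}\bigr]=0.\label{eq:tail}
\end{gather}
Moreover, \eqref{eq:tail} holds for $w_n$, uniformly in $n$.
\end{lemma}

\begin{proof}
Let $\Delta(t)$ be the square of the left side of \eqref{eq:stab}. The Burkholder--Davis--Gundy and Minkowski inequalities give $\Delta(t)\le C\int_0^t(\Delta(s)+|m_s-m'_s|^2)\,\de s$, and Gr\"onwall's lemma gives \eqref{eq:stab}. Since $S(0)=0$, we have $X^{x,x}\equiv x$, so \eqref{eq:mom} is the case $m'\equiv x$. Estimate \eqref{eq:time} follows from \eqref{eq:frozen} and \eqref{eq:mom}.

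By \eqref{eq:mom}, the family $\{X^m_t:m\in\cK_M,\ t\le T\}$ is tight. This gives the lower bound in \eqref{eq:tail}, and also the limit under (H1). Under (H2), for $R\ge1$, the expectation in the limit is at most $C\,\E\min\{1+|X_0|,(1+|X_0|)^2/R\}$, which tends to zero.
\end{proof}

The next proposition is the smoothing property on which Theorem~\ref{thm:main} rests. It is proved in Appendix~\ref{app}.

\begin{prop}\label{prop:smooth}
Let $S$ be elliptic quadratic. There is $C=C(d,\lambda,S,T)$ with the following properties. If $m$ is a curve with $[x-m]_t>0$ and $g$ is Borel, then
\begin{equation}\label{eq:Ld}
\E|g(X^{x,m}_t)|\le\frac{C}{[x-m]_t}\,\|g\|_{L^d(\R^d)}.
\end{equation}
If $m^0,m^1$ are curves with $[m^1-m^0]_t>0$, $m^\theta\coloneqq(1-\theta)m^0+\theta m^1$, and $g$ is Borel with at most linear growth, then
\begin{equation}\label{eq:TV}
\bigl|\E g(X^{x,m^1}_t)-\E g(X^{x,m^0}_t)\bigr|\le\frac{C\,[m^1-m^0]_t}{[x-m^0]_t+[x-m^1]_t}\,\sup_{0\le\theta\le1}\bigl\|g(X^{x,m^\theta}_t)\bigr\|_{L^2}.
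\end{equation}
\end{prop}

To dispense with an upper bound on $f$, we need some mass to stay in a fixed ball. The idea of excluding blow-up of the consensus point through a lower bound on transition probabilities is taken from Sun \cite[Appendix A]{Sun}. We prove the bound we need with a compactly supported barrier, a classical device used for CBO in \cite{FKR}, whose radius we adapt to the curve.

\begin{lemma}\label{lem:return}
If $S$ is elliptic quadratic, there are $c>0$ and $N\ge1$ such that, for all $x$, $t$ and all curves $m$,
\[
\PP\bigl(|X^{x,m}_t-x|<1\bigr)\ge c\,\bigl(1+[x-m]_t^2\bigr)^{-N}.
\]
\end{lemma}

\begin{proof}
Put $Y=X^{x,m}-x$, $u=x-m$, $U=Y+u$ and $K=2+\lambda+L_S^2$. For $s\le t$ let
\[
r_s=e^{-K(t-s)}+\int_s^te^{-K(s'-s)}|u_{s'}|^2\,\de s',\qquad q_s=1-\frac{|Y_s|^2}{r_s},\qquad z_s=\frac{|U_s|^2}{r_s}.
\]
Then $\dot r=Kr-|u|^2$, $r_t=1$ and $r_0\le1+[u]_t^2$. On $\{q>0\}$ we have $|Y|^2<r$, hence $z/2-1\le|u|^2/r\le2z+2$. On this set the drift of $q$ is
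\[
(1-q)\Bigl(K-\frac{|u|^2}{r}\Bigr)+\frac{2\lambda\langle Y,U\rangle-|S(U)|^2}{r}\ge K(1-q)-K(1+z)=-K(q+z),
\]
and $\de\langle q\rangle\ge4\kappa(1-q)z\,\de s$. By It\^o's formula, the drift of $\phi\coloneqq r^{-N}(q_+)^3$ vanishes on $\{q\le0\}$, and on $\{q>0\}$ it is at least
\[
r^{-N}zq\Bigl(\frac N2q^2-(3K+12\kappa)q+12\kappa\Bigr)-K'\phi,\qquad K'\coloneqq N(1+K)+3K.
\]
Choose $N\ge1$ with $24\kappa N\ge(3K+12\kappa)^2$, so that the bracket is non-negative. The martingale part of $\phi$ has a bounded integrand, so $e^{K's}\phi_s$ is a submartingale. Hence $\PP(|Y_t|<1)\ge\E\phi_t\ge e^{-K'T}r_0^{-N}$.
\end{proof}

\begin{prop}\label{prop:growth}
Under the hypotheses of Theorem~\ref{thm:main} or of Theorem~\ref{thm:lip}, there is $C_0>0$ such that, for every curve $m$ and every $t$,
\begin{equation}\label{eq:growth}
|\cT(m)_t|^2\le C_0\bigl(1+[m]_t^2\bigr).
\end{equation}
In the setting of Theorem~\ref{thm:main}, the same $C_0$ works for all the maps $\cT_n$.
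\end{prop}

\begin{proof}
Under (H2), $|\cT(m)_t|\le\E|X^m_t|/\inf w$, and \eqref{eq:mom} applies. Under (H1), fix $R_0$ with $\PP(|X_0|\le R_0)\ge1/2$.

If $S$ is elliptic quadratic, Lemma~\ref{lem:return} and the lower bound for $w$ on $B(0,R_0+1)$ give $\E w(X^m_t)\ge c(1+[m]_t^2)^{-N}$. By Jensen's inequality,
\[
|\cT(m)_t|^{2N}\le\frac{\sup_x|x|^{2N}w(x)}{\E w(X^m_t)}\le C\bigl(1+[m]_t^2\bigr)^N.
\]
These two arguments use only bounds that the $w_n$ satisfy uniformly.

Finally, let $f\in\cO(s,\ell)$ with $\ell>0$, and let $S$ be arbitrary. By \eqref{eq:mom}, $\PP(|X^m_t|\le R)\ge1/4$ for $R=C(1+[m]_t)$. Hence $\E w(X^m_t)\ge c\,e^{-\beta c_aR^\ell}$. Let $K=(2c_a/c_b)^{1/\ell}$. For $|x|\ge KR$ we have $|x|w(x)\le Ce^{-\beta c_b|x|^\ell/2}\le Ce^{-\beta c_aR^\ell}$. Splitting the numerator at $|x|=KR$ gives $|\cT(m)_t|\le KR+C$.
\end{proof}

\section{Proof of existence through mollification of the weight}\label{sec:existence}
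We first solve the equation for regular weights.

\begin{prop}\label{prop:regular}
Assume \eqref{eq:growth}. Assume also that, for some $q\ge0$, $\E(1+|X_0|)^q<\infty$ and
\begin{equation}\label{eq:wlip}
|w(x)-w(y)|+|xw(x)-yw(y)|\le L(1+|x|+|y|)^q|x-y|.
\end{equation}
Then $\cT$ has exactly one fixed point among all curves. It lies in $\cK_{M_0}$, where $M_0^2=C_0e^{C_0T}$.
\end{prop}

\begin{proof}
Let $m,m'\in\cK_M$. Conditioning on $X_0$ and using the Cauchy--Schwarz inequality, \eqref{eq:stab} and \eqref{eq:mom}, we get
\begin{equation}\label{eq:Elip}
\E|w(X^m_t)-w(X^{m'}_t)|+\E|X^m_tw(X^m_t)-X^{m'}_tw(X^{m'}_t)|\le CL\,[m-m']_t.
\end{equation}
With \eqref{eq:tail}, this gives $|\cT(m)_t-\cT(m')_t|^2\le C'[m-m']_t^2$, where $C'$ depends on $M$ and $L$. Since $M$ is arbitrary, Gr\"onwall's lemma shows that there is at most one fixed point.

The set of curves with $|m_t|^2\le C_0e^{C_0t}$ for all $t$ is complete in the supremum norm, and it is invariant under $\cT$ by \eqref{eq:growth}. On this set the $k$-th iterate of $\cT$ has Lipschitz constant at most $((C'T)^k/k!)^{1/2}$. Hence a fixed point exists.
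\end{proof}

The proposition applies in the setting of Theorem~\ref{thm:lip}. If $\ell>0$, the functions $w$ and $xw$ have bounded gradients, and we take $q=0$. If $\ell=0$, we take $q=s+1$. In the setting of Theorem~\ref{thm:main} it applies to each $w_n$, with $q=0$ under (H1) and $q=1$ under (H2).

To pass to the limit, equip $[0,T]\times\cK_M$ with the pseudometric $|t-t'|+[m-m']_T$. Define
\[
\cN(t,m)\coloneqq\bigl(\E w(X^m_t),\ \E[X^m_tw(X^m_t)]\bigr),
\]
and define $\cN_n$ in the same way with $w_n$. For $\delta>0$, consider the closed set
\[
\cD_\delta\coloneqq\bigl\{(t,m)\in[0,T]\times\cK_M:\ [x-m]_t\ge\delta\ \text{ for all }x\in\supp\rho_0\bigr\}.
\]

\begin{lemma}\label{lem:cont}
{\rm(i)} If $w$ is continuous, then $\cN$ is uniformly continuous on $[0,T]\times\cK_M$, for any $S$.

{\rm(ii)} If $S$ is elliptic quadratic, then $\cN_n\to\cN$ uniformly on $\cD_\delta$, and $\cN$ is uniformly continuous on $\cD_\delta$.

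Both statements also hold for $\cT(m)_t$ and $\cT_n(m)_t$ in place of $\cN$ and $\cN_n$.
\end{lemma}

\begin{proof}
(i) By \eqref{eq:tail}, up to a uniformly small error we may replace $w$ and $xw$ by continuous functions with compact support. By \eqref{eq:stab} and \eqref{eq:time}, $X^m_t-X^{m'}_{t'}\to0$ in probability, uniformly as $|t-t'|+[m-m']_T\to0$. The claim follows.

(ii) On $\cD_\delta$, estimate \eqref{eq:Ld} gives, for each $R$,
\[
\E\bigl[(1+|X^m_t|)\,|w-w_n|(X^m_t)\mathbf 1_{\{|X^m_t|\le R\}}\bigr]\le C(1+R)\,\delta^{-1}\|w-w_n\|_{L^d(B(0,R))}\longrightarrow0.
\]
Together with \eqref{eq:tail}, this proves uniform convergence. Uniform continuity then follows from (i), applied to $w_n$.

The last assertion holds because $\cN$ and $\cN_n$ are uniformly bounded and their first components are at least $z_M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,{\rm(i)}]
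By Propositions~\ref{prop:growth} and~\ref{prop:regular}, there are curves $m^n=\cT_n(m^n)$ in $\cK_M$, with $M=M_0$ independent of $n$. Let
\[
\delta_n(t)\coloneqq\min_{x\in\R^d}[x-m^n]_t.
\]
The minimum is attained at the average of $m^n$ over $[0,t]$, which has norm at most $M$. Hence $\delta_n^2$ is non-decreasing and $4M^2$-Lipschitz. Passing to a subsequence, $\delta_n\to\delta_\infty$ uniformly. Let $t_0\in[0,T]$ be the largest zero of $\delta_\infty$.

\emph{Step 1: compactness.} If $t_0>0$, then $\delta_n(t_0)\to0$, so a subsequence of $m^n$ converges to a constant $x_0$ in $L^2(0,t_0)$ and almost everywhere. If $t_0=0$, put $x_0=0$.

Let $t_1\in(t_0,T]$ and $\delta=\delta_\infty(t_1)/2$. For large $n$ we have $(t,m^n)\in\cD_\delta$ for all $t\in[t_1,T]$. By Lemma~\ref{lem:cont}(ii), $m^n-\cT(m^n)\to0$ uniformly on $[t_1,T]$, and the $\cT(m^n)$ are equicontinuous there. A diagonal subsequence of $m^n$ therefore converges locally uniformly on $(t_0,T]$.

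We obtain $m\in\cK_M$ with $m=x_0$ on $[0,t_0]$ and $[m^n-m]_T\to0$. By Lemma~\ref{lem:cont}(ii) again, $m_t=\cT(m)_t$ for all $t>t_0$.

\emph{Step 2: the initial interval.} Fix $t\in(0,t_0]$ such that $m^n_t\to x_0$, and set
\[
I_n(x)=\E\bigl[(X^{x,m^n}_t-m^n_t)\,w_n(X^{x,m^n}_t)\bigr],\qquad I(x)=\E\bigl[(X^{x,m}_t-x_0)\,w(X^{x,m}_t)\bigr].
\]
The equation $m^n_t=\cT_n(m^n)_t$ says that $\int I_n\,\de\rho_0=0$.

If $x\ne x_0$, then $[x-m^n]_t\to\sqrt t\,|x-x_0|>0$. Lemma~\ref{lem:cont}(ii), applied to the deterministic initial state $x$, gives $I_n(x)\to I(x)$. If $x=x_0$, then $X^{x_0,m}_t=x_0$, so $I(x_0)=0$, while \eqref{eq:mom} gives
\[
|I_n(x_0)|\le C[x_0-m^n]_t+|x_0-m^n_t|\longrightarrow0.
\]
Finally, $|I_n(x)|\le C$ under (H1), and $|I_n(x)|\le C(1+|x|)$ under (H2). By dominated convergence $\int I\,\de\rho_0=0$, that is, $\cT(m)_t=x_0=m_t$.

Thus $m=\cT(m)$ almost everywhere on $[0,T]$, and $X^m$ is a strong solution.
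\end{proof}

\section{Boundedness of the consensus point and the proof of uniqueness}\label{sec:uniqueness}
We first show that the uniqueness class of \cite{Baldi} contains every solution.

\begin{prop}\label{prop:apriori}
Assume {\rm(H1)} or {\rm(H2)}, and let $S$ be arbitrary. For every strong solution $X$ of \eqref{eq:CBO}, $m_t=\cM(\rho_t)$ is defined for all $t\in[0,T]$ and is bounded. Consequently $X=X^m$, $m=\cT(m)$, and conclusion {\rm(iii)} of Theorem~\ref{thm:main} holds.
\end{prop}

\begin{proof}
The paths of $X$ are continuous, so $\PP(\sup_t|X_t|\le R)\ge1/2$ for some $R$. Hence $\inf_t\E w(X_t)>0$. Under (H1), $xw(x)$ is bounded, and therefore so is $m$.

Assume (H2). By \eqref{eq:def} and path continuity, the deterministic functions $|m_t|$ and $|S(-m_t)|^2$ are integrable on $[0,T]$. Moreover $|S(X_t-m_t)|\le L_S|X_t|+|S(-m_t)|$. We stop $X$ on leaving a large ball, apply Doob's inequality and Gr\"onwall's lemma conditionally on $\sF_0$, and remove the stopping by Fatou's lemma. This gives
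\[
\E\Bigl[\sup_{t\le T}|X_t|^2\Bigm|\sF_0\Bigr]\le C\Bigl(|X_0|^2+\Bigl(\int_0^T|m_t|\,\de t\Bigr)^2+\int_0^T|S(-m_t)|^2\,\de t\Bigr).
\]
Taking square roots and expectations, we find $\E\sup_t|X_t|<\infty$. So $m$ is everywhere defined and bounded.

In both cases $X=X^m$ by pathwise uniqueness for \eqref{eq:frozen}. The moment bound follows from \eqref{eq:mom} by conditioning on $X_0$.
\end{proof}

Theorem~\ref{thm:lip} now follows from Propositions~\ref{prop:growth}, \ref{prop:regular} and~\ref{prop:apriori}. For Theorem~\ref{thm:main}(ii) we need the mollification error to be small at all scales at once. This is where Lebesgue points enter.

\begin{lemma}\label{lem:leb}
Let $S$ be elliptic quadratic and $M>0$. There are Borel functions $\varepsilon_n\colon\R^d\to[0,1]$, tending to zero at every Lebesgue point of $f$, such that
\[
\E|w-w_n|(X^{x,m}_t)\le C\varepsilon_n(x)\qquad\text{for all }x\in\R^d,\ t\in[0,T],\ m\in\cK_M.
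\]
\end{lemma}

\begin{proof}
Let $r_x=\sqrt T(|x|+M)$. For integers $K\ge1$ set
\[
\omega_{n,K}(x)=\sup_{0<r\le Kr_x}\fint_{B(x,r)}|w-w_n|,
\]
which is lower semicontinuous in $x$. Define
\[
\varepsilon_n(x)=\min\Bigl\{1,\ |w-w_n|(x)+\inf_K\bigl(K^{-2}+K\omega_{n,K}(x)^{1/d}\bigr)\Bigr\}.
\]
Put $r=[x-m]_t\le r_x$. If $r=0$, then $X^{x,m}_t=x$ and the bound is clear. If $r>0$, then $X^{x,m}_t$ lies outside $B(x,Kr)$ with probability at most $CK^{-2}$, by \eqref{eq:mom}. By \eqref{eq:Ld} and $|w-w_n|\le1$, the contribution of that ball is at most
\[
\frac Cr\Bigl(\int_{B(x,Kr)}|w-w_n|\Bigr)^{1/d}\le CK\omega_{n,K}(x)^{1/d}.
\]
This proves the bound.

Let $x$ be a Lebesgue point of $f$, hence of $w$. Then $w_n(x)\to w(x)$, and it remains to show that $\omega_{n,K}(x)\to0$ for each $K$. Let $o(\delta)=\sup_{r\le\delta}\fint_{B(x,r)}|w-w(x)|$. For $r\le\delta$ and $1/n\le\delta$ we have
\[
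\fint_{B(x,r)}|w_n-w(x)|\le C\,o(2\delta).
\]
Indeed, if $r\le1/n$, the integrand is at most $Cn^d\int_{B(x,2/n)}|w-w(x)|$. If $r>1/n$, Fubini's theorem bounds the average by $2^d\fint_{B(x,2r)}|w-w(x)|$. For $\delta\le r\le Kr_x$, the averages of $|w-w_n|$ tend to zero uniformly, since $w_n\to w$ in $L^1_{\rm loc}$. Thus $\limsup_n\omega_{n,K}(x)\le C\,o(2\delta)$, and we let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,{\rm(ii)}]
By Proposition~\ref{prop:apriori}, two strong solutions have the form $X^m$ and $X^{m'}$, where $m,m'$ are fixed points of $\cT$ in some $\cK_M$. Set
\[
H(t)=[m-m']_t^2,\qquad Q_x(t)=[x-m]_t^2+[x-m']_t^2.
\]
These functions are Lipschitz in $t$, with derivatives $\dot H=|m_t-m'_t|^2$ and $\dot Q_x=|x-m_t|^2+|x-m'_t|^2$ almost everywhere. Moreover $Q_x\ge H/2$. We must show that $H(T)=0$. Suppose not, let $t_0<T$ be the largest zero of $H$, and let $t\in(t_0,T]$.

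\emph{Step 1: a differential inequality.} Let $g(y)=(y-m_t)w(y)$. The fixed point equations give $\E g(X^m_t)=0$ and $\E g(X^{m'}_t)=(m'_t-m_t)\,\E w(X^{m'}_t)$. Hence
\begin{equation}\label{eq:start}
z_M|m_t-m'_t|\le\bigl|\E g(X^m_t)-\E g(X^{m'}_t)\bigr|.
\end{equation}
Write $g(y)=(y-m_t)w_n(y)+g_n(y)$, where $g_n(y)=(y-m_t)(w-w_n)(y)$. By \eqref{eq:Elip} for $w_n$, the first term contributes at most $C_n\sqrt{H(t)}$ to the right side of \eqref{eq:start}, with $C_n$ independent of $t$.

Every curve $m^\theta$ on the segment between $m$ and $m'$ lies in $\cK_M$ and satisfies $[x-m^\theta]_t^2\le Q_x(t)$. By H\"older's inequality, \eqref{eq:mom} and Lemma~\ref{lem:leb},
\begin{align*}
\|g_n(X^{x,m^\theta}_t)\|_{L^2}&\le\|X^{x,m^\theta}_t-m_t\|_{L^4}\,\|(w-w_n)(X^{x,m^\theta}_t)\|_{L^4}\\
&\le C\bigl(Q_x(t)+\dot Q_x(t)\bigr)^{1/2}\varepsilon_n(x)^{1/4}.
\end{align*}
Applying \eqref{eq:TV} to each component of $g_n$, we obtain
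\[
\bigl|\E g_n(X^{x,m}_t)-\E g_n(X^{x,m'}_t)\bigr|\le C\sqrt{H(t)}\;\varepsilon_n(x)^{1/4}\Bigl(1+\frac{\dot Q_x(t)}{Q_x(t)}\Bigr)^{1/2}.
\]
We integrate against $\rho_0$, use the Cauchy--Schwarz inequality, insert the result into \eqref{eq:start} and square. With a new $C_n$, this gives
\begin{equation}\label{eq:nagumo}
\frac{\dot H(t)}{H(t)}\le C_n+\eta_n\int\frac{\dot Q_x(t)}{Q_x(t)}\,\de\rho_0(x),\qquad\eta_n\coloneqq C\int\varepsilon_n^{1/2}\,\de\rho_0.
\end{equation}
By the hypothesis on $\rho_0$ and dominated convergence, $\eta_n\to0$. Fix $n$ with $\eta_n\le1/2$.

\emph{Step 2: integration.} We claim that
\begin{equation}\label{eq:ratio}
\frac{Q_x(T)}{Q_x(t)}\le\frac{36M^2T}{H(t)}\qquad\text{for all }x\in\R^d.
\end{equation}
If $|x|\le2M$, this follows from $Q_x(T)\le18M^2T$ and $Q_x\ge H/2$. If $|x|>2M$, then $|x-m_s|$ and $|x-m'_s|$ lie between $|x|/2$ and $3|x|/2$. The ratio is then at most $9T/t$, and $H(t)\le4M^2t$.

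Integrating \eqref{eq:nagumo} over $[t,T]$, by Tonelli's theorem and \eqref{eq:ratio},
\[
\log\frac{H(T)}{H(t)}\le C_nT+\frac12\log\frac{36M^2T}{H(t)}.
\]
So $H$ is bounded away from zero on $(t_0,T]$. This contradicts the continuity of $H$ at $t_0$. Hence $m=m'$ almost everywhere, and $X^m=X^{m'}$.
\end{proof}

\section{Two examples of non-uniqueness}\label{sec:examples}
In this section $d\ge2$, $T\le1$, and $\rho_0$ is uniform on $\{\pm e_1,\pm e_2\}$. The constants are those for the horizon $1$, so they do not depend on $T$. We prescribe $w$, bounded between two positive constants, and put $f=-\beta^{-1}\log w$. The normalization of $w$ is irrelevant.

\subsection{Isotropic noise and an oscillating objective}
The weight will oscillate log-periodically around each atom. The atoms $\pm e_1$ push the consensus point away from the origin during one part of each period. The atoms $\pm e_2$ carry most of the weight during the remaining part.

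\begin{proof}[Proof of Theorem~\ref{thm:sharp}\,{\rm(a)}]
\emph{Step 1: the weight.} Choose a smooth $1$-periodic function $g_1$ with $g_1'\ge-3/4$ everywhere and $g_1'=-3/4$ on $[0,3/4]$. Adding a small perturbation, choose a smooth $1$-periodic $g_2$ with $g_2'\ge-7/8$, $g_2<g_1$ on $(0,3/4)$ and $g_2>g_1$ on $(3/4,1)$. Let $G$ be a standard Gaussian vector in $\R^d$. For $P>0$, $y\ne0$ and $a>0$, set
\[
v_j(y)=\exp\bigl(Pg_j(P^{-1}\log|y|^2)\bigr),\qquad\psi_j(a)=\E v_j(\sqrt a\,G),\qquad k(a)=\frac{-2a\psi_1'(a)}{\psi_1(a)+\psi_2(a)}.
\]
The functions $\psi_j$ and $k$ are smooth and invariant under $a\mapsto e^Pa$, and $|k|\le2\sup|g_1'|$. For fixed $z$ and $a=e^{Pz}$, as $P\to\infty$,
\[
e^{-Pg_j(z)}\psi_j(a)\to\E|G|^{2g_j'(z)},\qquad e^{-Pg_j(z)}a\psi_j'(a)\to g_j'(z)\,\E|G|^{2g_j'(z)}.
\]
This follows by dominated convergence: the integrands are bounded by $C(|G|^{-7/4}+|G|^C)$, which is integrable because $d\ge2$. Hence $k(e^{Pz})$ tends to $3/2$ on $(0,3/4)$ and to $0$ on $(3/4,1)$, and
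\[
\bar k\coloneqq\int_0^1k(e^{Pz})\,\de z\longrightarrow\frac98.
\]
Fix $P$ with $\bar k>1$. Using radial cut-offs, choose $w$ bounded between positive constants, smooth outside the four atoms, even in each coordinate, and such that
\[
w(\pm e_j+y)=v_j(y/\sigma)\qquad\text{for }0<|y|\le1/4,\quad j=1,2.
\]
By symmetry, for every scalar curve $\mu$ we have $\cT(\mu e_1)=\tau(\mu)e_1$ with $\tau(\mu)$ scalar, and $\tau(0)=0$. It remains to find a non-zero fixed point of $\tau$.

\emph{Step 2: the map $\tau$ for small times.} For $a>0$ and $|y|<1$ let
\[
F(a,y)=\frac{\psi_1(a(1-y))-\psi_1(a(1+y))}{\psi_1(a(1-y))+\psi_1(a(1+y))+2\psi_2(a)}.
\]
There is $\delta\in(0,1/2)$ with $|F|\le1-2\delta$. Let $\cC=\{\mu\in L^2(0,T):|\mu|\le1-\delta\}$. For $\mu\in\cC$ and $t>0$ put
\[
a_t=\int_0^t(1+\mu_s^2)\,\de s,\qquad b_t=2\int_0^t\mu_s\,\de s,\qquad y_t=\frac{b_t}{a_t},\qquad E_t(\mu)=\tau(\mu)_t-F(a_t,y_t).
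\]
With $\Gamma(\xi)=2\xi/(1+\xi^2)$, we have $\dot b_t=\Gamma(\mu_t)\dot a_t$ and $|y_t|\le\Gamma(1-\delta)<1$. We claim that
\begin{equation}\label{eq:error}
\sup_{\mu\in\cC}|E_t(\mu)|\to0\qquad\text{as }t\to0.
\end{equation}
Let $m=\mu e_1$, $x=\pm e_j$ and $r=[x-m]_t\in[\delta\sqrt t,2\sqrt t]$. By \eqref{eq:frozen} and \eqref{eq:mom},
\[
\Bigl\|X^{x,m}_t-x-\sigma\int_0^t|x-m_s|\,\de B_s\Bigr\|_{L^2}\le C\sqrt t\,r,
\]
and the stochastic integral has the law of $rG$. The functions $y\mapsto v_j(ry)$ are bounded, with gradient at most $C/|y|$, uniformly in $r$. Therefore $\E w(X^{x,m}_t)-\psi_j(r^2)\to0$ and $\E|X^{x,m}_t-x|\to0$ as $t\to0$, uniformly in $\mu$. Since $r^2=a_t\mp b_t$ for $x=\pm e_1$ and $r^2=a_t$ for $x=\pm e_2$, this proves \eqref{eq:error}.

\emph{Step 3: a strict subsolution.} By periodicity, $\Gamma(F(a,y))=k(a)y+O(y^2)$ as $y\to0$, uniformly in $a$. For $\eta>0$, the function
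\[
\underline y(a)=\eta\exp\int_1^a\frac{k(a')-\bar k}{a'}\,\de a'
\]
is invariant under $a\mapsto e^Pa$, so it lies between $c\eta$ and $C\eta$. It satisfies $(a\underline y)'=(k+1-\bar k)\underline y$. Since $\bar k>1$, we can fix small $\eta,\eta'>0$ such that $\underline y\le1/2$ and
\begin{equation}\label{eq:sub}
\Gamma\bigl(F(a,\underline y(a))\bigr)\ge(a\underline y)'(a)+2\eta'\qquad\text{for all }a>0.
\end{equation}

\emph{Step 4: the fixed point.} Take $T$ so small that $|E_t(\mu)|\le\min\{\delta,\eta'\}$ on $(0,T]\times\cC$. Then
\[
\tilde\tau(\mu)_t\coloneqq F\bigl(a_t,\max\{y_t,\underline y(a_t)\}\bigr)+E_t(\mu)
\]
defines a map of $\cC$ into itself. For $t\ge t_1>0$ and $\mu\in\cC$ we have $(t,\mu e_1)\in\cD_{\delta\sqrt{t_1}}$. By Lemma~\ref{lem:cont}(ii), $(t,\mu)\mapsto\tilde\tau(\mu)_t$ is uniformly continuous on $[t_1,T]\times\cC$. As it is also bounded, $\tilde\tau$ is continuous and has relatively compact range in $L^2(0,T)$. Schauder's theorem gives a fixed point $\mu$.

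The function $\Lambda_t=b_t-a_t\underline y(a_t)$ is Lipschitz and tends to $0$ as $t\to0$. Since $\Gamma$ is $2$-Lipschitz, \eqref{eq:sub} shows that, at almost every $t$ with $\Lambda_t<0$,
\[
\dot\Lambda_t=\dot a_t\bigl(\Gamma(\mu_t)-(a\underline y)'(a_t)\bigr)\ge0.
\]
Hence $\Lambda\ge0$, that is, $y_t\ge\underline y(a_t)>0$ for all $t>0$. Therefore $\mu=\tilde\tau(\mu)=\tau(\mu)$ and $\mu\ne0$. The solutions associated with the curves $0$ and $\mu e_1$ have different consensus points, and thus different laws.
\end{proof}

\subsection{Anisotropic noise and a H\"older objective}
This noise degenerates on whole hyperplanes, where the factor $x-m_t$ need not vanish.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}\,{\rm(b)}]
Let $\phi(\xi)=\min\{|\xi|^\alpha,1\}$ and
\[
w(x)=3+\phi(x_2)\tanh x_1+\phi(x_1)\tanh x_2.
\]
Then $f$ is bounded and $\alpha$-H\"older. Let $m=\mu(e_1+e_2)$ with $0\le\mu\le1$, and put $r=[\mu]_t\le\sqrt T$. Denote by $\xi_1,\xi_2$ the first two coordinates of $X^m_t$; the others vanish. By symmetry, $\cT(m)=\tau(\mu)(e_1+e_2)$, where
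\[
\tau(\mu)_t\;\E w(X^m_t)=3\,\E\xi_1+\E[\phi(\xi_2)\,\xi_1\tanh\xi_1]+\E[\xi_1\phi(\xi_1)\tanh\xi_2].
\]
Given $X_0$, the two coordinates are independent. Each solves the one-dimensional equation \eqref{eq:frozen} with curve $\mu$, whose noise is elliptic quadratic. One of them starts at $0$, so its conditional $L^2$ norm is at most $Cr$ by \eqref{eq:mom}.

It follows that the third term is at most $\E|\xi_1\xi_2|\le Cr$ in absolute value, and that the second lies in $[0,Cr^\alpha]$. Also $\E\xi_1=\lambda\int_0^te^{-\lambda(t-s)}\mu_s\,\de s\in[0,Cr]$. In particular $\tau(0)=0$.

Given $X_0=e_1$, and for small $T$, we have $\xi_1\ge1/2$ with probability at least $1/2$, by \eqref{eq:mom}. By \eqref{eq:Ld} in dimension one, $|\xi_2|\ge cr$ with probability at least $1/2$. So the second term is at least $cr^\alpha$. Since $\alpha<1$, there is $c_1>0$ such that, for small $T$,
\[
c_1[\mu]_t^\alpha\le\tau(\mu)_t\le1\qquad\text{for all }t\le T.
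\]
Let $\gamma=\alpha/(2-2\alpha)$, so that $\alpha(\gamma+1/2)=\gamma$. If $\mu_t\ge\epsilon t^\gamma$ for all $t$, then $\tau(\mu)_t\ge c_1\epsilon^\alpha(2\gamma+1)^{-\alpha/2}t^\gamma\ge\epsilon t^\gamma$, provided that $\epsilon>0$ is small. By Lemma~\ref{lem:cont}(i), $\tau$ is a continuous map, with relatively compact range, of the closed convex set $\{\mu\in C([0,T]):\epsilon t^\gamma\le\mu_t\le1\}$ into itself. Schauder's theorem gives a non-zero fixed point.
\end{proof}

\appendix
\section{The smoothing estimates}\label{app}
We replace \eqref{eq:frozen} by an equation that has the same law and depends linearly on the curve. For isotropic noise this amounts to driving the equation by a matrix of Brownian motions, as in \cite[Appendix A]{Sun}. We then differentiate with respect to the curve and integrate by parts on Wiener space, as in the computation of sensitivities in \cite{FLLLT}.

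Let $W$ be a $J$-dimensional Brownian motion, $D$ the Malliavin derivative and $D^*$ its adjoint. We use three facts from \cite[Sections 1.3, 2.1 and 2.2]{Nualart}.
\begin{enumerate}[(M1)]
\item Consider an SDE with deterministic initial state whose coefficients are affine in space, with bounded measurable dependence on time. Its solution belongs to $\mathbb D^\infty$, and the derivatives solve the differentiated equations.
\item Let $F\in(\mathbb D^\infty)^d$ have Malliavin matrix $\Sigma=(\langle DF^i,DF^k\rangle)_{i,k}$, and assume that $\Sigma^{-1}$ has moments of all orders. Then the entries of $\Sigma^{-1}$ lie in $\mathbb D^\infty$, and $D\Sigma^{-1}=-\Sigma^{-1}(D\Sigma)\Sigma^{-1}$. For $Z\in\mathbb D^\infty$ and $\varphi\in C_c^\infty(\R^d)$,
\[
\E[Z\,\partial_i\varphi(F)]=\E[\varphi(F)\,D^*\zeta],\qquad\zeta=Z\sum_k(\Sigma^{-1})_{ik}DF^k.
\]
\item With Hilbert--Schmidt norms on the right, $\E|D^*\zeta|^2\le\E\|\zeta\|^2+\E\|D\zeta\|^2$.
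\end{enumerate}

For a curve $u$, let $Y^u$ solve
\[
\de Y^u_s=-\lambda(Y^u_s+u_s)\,\de s+\sum_{j=1}^JA_j(Y^u_s+u_s)\,\de W^j_s,\qquad Y^u_0=0.
\]
The map $u\mapsto Y^u$ is linear. By Definition~\ref{def:S}, the processes $x+Y^{x-m}$ and $X^{x,m}$ solve the same martingale problem. This problem is well posed because the coefficients are Lipschitz \cite{SV}. Hence
\begin{equation}\label{eq:law}
\Law(X^{x,m}_t)=\Law(x+Y^{x-m}_t).
\end{equation}

\begin{lemma}\label{lem:ibp}
There is $C=C(d,\lambda,S,T)$ such that, for all curves $u,v$ with $[u]_t>0$ and all $\varphi\in C_c^\infty(\R^d)$,
\[
|\E\nabla\varphi(Y^u_t)|\le\frac{C}{[u]_t}\|\varphi(Y^u_t)\|_{L^2},\qquad\bigl|\E\langle\nabla\varphi(Y^u_t),Y^v_t\rangle\bigr|\le\frac{C[v]_t}{[u]_t}\|\varphi(Y^u_t)\|_{L^2}.
\]
\end{lemma}

\begin{proof}
By linearity, and after rescaling $\varphi$, we may assume $[u]_t=[v]_t=1$. Call a random variable \emph{controlled} if each of its $L^q$ norms, $q<\infty$, is bounded independently of $t$, $u$ and $v$. Write $Y=Y^u$, $U=Y+u$ and $V=\int_0^t|U_s|^2\,\de s$. As in \eqref{eq:mom}, $\sup_{s\le t}|Y_s|$ is controlled, and hence so is $V$.

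\emph{Step 1: derivatives.} Let $\de\Phi_s=-\lambda\Phi_s\,\de s+\sum_jA_j\Phi_s\,\de W^j_s$ with $\Phi_0=I_d$, and put $\Phi_{r,s}=\Phi_s\Phi_r^{-1}$. Both $\Phi$ and $\Phi^{-1}$ solve linear equations with constant coefficients. Thus $\Theta=\sup_{r,s\in[0,T]}|\Phi_{r,s}|$ is controlled. By (M1), for almost all $r<s\le t$,
\[
D^j_sY_t=\Phi_{s,t}A_jU_s,\qquad D^i_rD^j_sY_t=\Phi_{s,t}A_j\Phi_{r,s}A_iU_r.
\]
The second derivative is symmetric, and both derivatives vanish at times after $t$. Hence $\|DY_t\|\le C\Theta\sqrt V$ and $\|D^2Y_t\|\le C\Theta^2\sqrt V$ are controlled. In the same way, $|Y^v_t|$ and $\|DY^v_t\|$ are controlled.

\emph{Step 2: non-degeneracy.} The Malliavin matrix of $Y_t$ satisfies
\[
\Sigma=\int_0^t\Phi_{s,t}S(U_s)S(U_s)^\top\Phi_{s,t}^\top\,\de s\ge\kappa\,\Theta^{-2}V\,I_d.
\]
Write $Y_s=-\lambda\int_0^sU_r\,\de r+\Xi_s$. Each component of the martingale $\Xi$ has quadratic variation at most $L_S^2V$ on $[0,t]$. Since $u=U-Y$,
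\[
1=[u]_t\le\sqrt V+\sqrt T\sup_{s\le t}|Y_s|\le(1+\lambda T)\sqrt V+\sqrt T\sup_{s\le t}|\Xi_s|.
\]
For $\epsilon\le(2+2\lambda T)^{-2}$, the event $\{V\le\epsilon\}$ therefore forces $\sup_{s\le t}|\Xi_s|\ge1/(2\sqrt T)$. The exponential martingale inequality gives
\[
\PP(V\le\epsilon)\le2d\exp\Bigl(-\frac1{8dTL_S^2\epsilon}\Bigr).
\]
So $1/V$ is controlled, and hence so is $|\Sigma^{-1}|$.

\emph{Step 3: integration by parts.} Apply (M2) with $F=Y_t$, and with $Z=1$ or $Z$ the $i$-th component of $Y^v_t$. By Steps 1 and 2 and the product rule, $\|\zeta\|$ and $\|D\zeta\|$ are controlled. By (M3), $\|D^*\zeta\|_{L^2}\le C$. The Cauchy--Schwarz inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
By \eqref{eq:law} and the first bound of Lemma~\ref{lem:ibp}, the distributional gradient of $\Law(X^{x,m}_t)$ is a measure of total variation at most $C/[x-m]_t$. This law therefore has a density of bounded variation. By the Sobolev inequality, the norm of the density in $L^{d/(d-1)}$ (in $L^\infty$ if $d=1$) is at most $C/[x-m]_t$. H\"older's inequality gives \eqref{eq:Ld}.

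For \eqref{eq:TV}, put $u^\theta=x-m^\theta$, $v=u^1-u^0$ and $\varrho=[u^0]_t+[u^1]_t$. If $[v]_t\ge\varrho/2$, the estimate holds trivially with $C=4$. Otherwise, adding the inequalities $[u^\theta]_t\ge[u^0]_t-\theta[v]_t$ and $[u^\theta]_t\ge[u^1]_t-(1-\theta)[v]_t$ gives $[u^\theta]_t\ge\varrho/4$.

Let $\nu_\theta$ be the law of $x+Y^{u^\theta}_t=x+Y^{u^0}_t+\theta Y^v_t$. For $g\in C_c^\infty(\R^d)$, the second bound of Lemma~\ref{lem:ibp} yields
\[
\Bigl|\int g\,\de(\nu_1-\nu_0)\Bigr|=\Bigl|\int_0^1\E\bigl\langle\nabla g(x+Y^{u^\theta}_t),Y^v_t\bigr\rangle\,\de\theta\Bigr|\le\frac{C[v]_t}{\varrho}\Bigl(\int_0^1\!\!\int g^2\,\de\nu_\theta\,\de\theta\Bigr)^{1/2}.
\]
The first and last expressions are continuous in $g\in L^2(\nu)$, where $\nu=\nu_0+\nu_1+\int_0^1\nu_\theta\,\de\theta$, and $C_c^\infty(\R^d)$ is dense in that space. The inequality between them thus extends to every Borel $g$ with at most linear growth. By \eqref{eq:law}, it implies \eqref{eq:TV}.
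\end{proof}

\end{document}
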